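\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}

\title{Limits of acceleration by inertia and Hessian-driven damping for strongly quasiconvex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether inertial algorithms are faster than gradient descent on $\gamma$-strongly quasiconvex functions with $L$-Lipschitz gradient. Put $Q=L/\gamma$. We first prove that every linear algorithm with constant coefficients, $d$ stored vectors and one gradient per iteration has worst-case convergence factor at least $1-C_d/Q$. This covers all tunings of the heavy ball method, of Nesterov's method and of implicit Hessian-driven damping. Even with unlimited memory, Nesterov's factor $1-Q^{-1/2}$ is out of reach. Next, we show that when the damping is small compared with the step size, no prescribed sequence of bounded Hessian-damping coefficients prevents exponential divergence. In particular, the algorithms with vanishing damping can diverge. All counterexamples are smooth, planar and star-convex, so the continuous dynamics do accelerate on them. Finally, we prove matching convergence results, and we show that a random extrapolation coefficient breaks the barrier.
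\end{abstract}

\section{Introduction}
We study the problem
\begin{equation}\label{P}
\min_{x\in\R^n}f(x),
\end{equation}
where $f$ has an $L$-Lipschitz gradient and is $\gamma$-strongly quasiconvex in the sense of Polyak \cite{Pol66}. We write $x^*$ for the minimizer and $Q=L/\gamma$ for the condition number.

When $f$ is $\gamma$-strongly convex, gradient descent reduces the error by a factor $1-\Theta(Q^{-1})$ per iteration. Polyak's heavy ball method \cite{Pol64} improves this to $1-\Theta(Q^{-1/2})$ on quadratics, and Nesterov's method \cite{Nes} does so on the whole class. Both discretize a damped second-order differential equation, see \cite{Pol64,SBC}. Alvarez et al.\ \cite{AABR} added a Hessian-driven damping term to this equation, and Alecsa et al.\ \cite{ALP} introduced its implicit form. With constant coefficients, the latter reads
\begin{equation}\label{ode}
\ddot x(t)+\bar\alpha\dot x(t)+\nabla f\big(x(t)+\bar\beta\dot x(t)\big)=0 .
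\end{equation}
Its explicit discretization is
\begin{equation}\label{IAA}\tag{IAA}
z_k=x_k+\beta(x_k-x_{k-1}),\qquad x_{k+1}=x_k+\alpha(x_k-x_{k-1})-s\nabla f(z_k).
\end{equation}
The choices $\beta=0$ and $\beta=\alpha$ give the methods of Polyak and Nesterov.

Recent work has carried these methods over to strongly quasiconvex functions. Lara et al.\ \cite{LMV} treated the heavy ball method. Hadjisavvas et al.\ \cite{HLMV} treated the heavy ball and Nesterov methods with Hessian correction. Gao, Sun and He \cite{GSH} treated \eqref{ode} and \eqref{IAA}. Under the quasar-convexity condition
\begin{equation}\label{quasar}
\ip{\nabla f(x)}{x-x^*}\ge\kappa\big(f(x)-f(x^*)\big),\qquad x\in\R^n,
\end{equation}
they obtained the rate $e^{-\sqrt{\kappa\gamma}\,t/4}$ for \eqref{ode}. For $\kappa=1$, a time step of order $L^{-1/2}$ would turn this into Nesterov's rate. However, the factor they proved for \eqref{IAA} is only $1-O(Q^{-2})$, and it requires $\alpha<1/2$. This leaves the basic question open: can any tuning make these algorithms faster than gradient descent? They also asked whether vanishing damping can be used for this class.

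The known lower bounds do not decide the question. The heavy ball method does not accelerate even on strongly convex functions \cite{GTD,FHDA}, but convex examples cannot rule out Nesterov's method. The lower bounds under the Polyak--{\L}ojasiewicz inequality \cite{YFL} and the restricted secant inequality \cite{GIGM} concern larger classes, whose sublevel sets need not be convex. Moreover, acceleration is possible when \eqref{quasar} holds with $\kappa=1$. It is achieved with a line search by Hinder et al.\ \cite{HSS}, with random coefficients by Wang and Wibisono \cite{WW}, and under an additional lower bound on the curvature by Hermant et al.\ \cite{HADR}.

We answer the question negatively, already in the plane and with $\kappa=1$. Our contributions are the following.
\begin{enumerate}
\item[(i)] Every linear algorithm with constant coefficients, $d$ stored vectors and one gradient per iteration has worst-case factor at least $1-C^{d^2}/Q$. Whatever $d$ is, the factor is at least $1-CQ^{-1/2-c}$. Here $C,c>0$ are absolute constants (Theorem \ref{thm:const}).
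\item[(ii)] We allow the momentum and the explicit and implicit Hessian-damping coefficients to vary with $k$. If $|1-\alpha_k|$ and $1/Q$ are small compared with $sL$, the iterates diverge exponentially on some function of the class (Theorem \ref{thm:div}). This settles the vanishing damping question negatively for \eqref{IAA} with a fixed step.
\item[(iii)] Conversely, \eqref{IAA} converges linearly when $1-\alpha\ge4sL$, and a suitable tuning has factor $1-c/Q$. So its best factor is $1-\Theta(1/Q)$. If $\beta$ is redrawn at random at each iteration, then $1-\alpha\ge16(sL)^2$ suffices, and the factor improves to $1-cQ^{-2/3}$ when $\kappa=1$ (Theorem \ref{thm:up}).
\end{enumerate}

The main tool is an interpolation lemma. It shows that a strongly quasiconvex function can reproduce, at $N$ prescribed points, a vector field that does positive work along a closed curve. The price is a Lipschitz constant of order $N$. Some ingredients have clear precedents. Periodic counterexamples appear in \cite{LRP}, and cycles indexed by roots of unity in \cite{GTD}. Hiding a change of value between the queries of a deterministic method is used in \cite{CBS,JKLSZ}. The difficulty here is to do this while keeping every sublevel set strongly convex.

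Section 2 fixes the notation, and Section 3 proves the interpolation lemma. Sections 4 and 5 treat constant and variable coefficients. Section 6 contains the convergence results.

\section{Preliminaries}
We use the Euclidean inner product and norm. The letters $C,c$ denote positive constants that may change from line to line. They are absolute unless a dependence is stated.

A function $f:\R^n\to\R$ is \emph{$\gamma$-strongly quasiconvex} if, for all $x,y$ and $t\in[0,1]$,
\[
f(tx+(1-t)y)\le\max\{f(x),f(y)\}-\frac\gamma2\,t(1-t)\|x-y\|^2 .
\]
For $0<\gamma\le L$, let $\cF(\gamma,L)$ be the class of such functions with $L$-Lipschitz gradient. Let $\cF_1(\gamma,L)$ be the subclass satisfying \eqref{quasar} with $\kappa=1$, that is, the star-convex members. It contains $\frac\lambda2\|x\|^2$ for every $\lambda\in[\gamma,L]$.

\begin{lemma}[see {\cite[Sections 2 and 3]{GSH}}]\label{lem:basic}
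Each $f\in\cF(\gamma,L)$ has a unique minimizer $x^*$, and
\[
\ip{\nabla f(x)}{x-x^*}\ge\frac\gamma2\|x-x^*\|^2,\qquad
\frac\gamma4\|x-x^*\|^2\le f(x)-f(x^*)\le\frac L2\|x-x^*\|^2 .
\]
In particular, \eqref{quasar} holds with $\kappa=1/Q$.
\end{lemma}

The following classical facts are needed only for Theorem \ref{thm:const}(ii). See \cite{Ran} for (b) and (c), and for the two-constants theorem.

\begin{lemma}\label{lem:cx}
\begin{enumerate}
\item[(a)] (Montel) The meromorphic functions on the unit disc that omit $[\frac12,2]$ are equicontinuous at $0$ for the spherical metric.
\item[(b)] (Vesentini) The logarithm of the spectral radius of a matrix depending holomorphically on a parameter is subharmonic.
\item[(c)] Let $u$ be subharmonic on $\mathbb C$, with $u(\Lambda)\le\log|\Lambda|+O(1)$ at infinity and $u\le0$ on $[\gamma,L]$, where $L\ge2\gamma$. Then $u$ is bounded by the Green function of this segment. In particular, $u(\Lambda)\le C\sqrt{|\Lambda-\gamma|/L}$.
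\end{enumerate}
\end{lemma}

\section{Strongly quasiconvex interpolation}
We start with the gradient of a convex function $F$ and rescale it inside certain patches. The resulting field is in general not a gradient. The next lemma matches it at prescribed points by the gradient of a strongly quasiconvex function.

Fix a smooth $\chi:\R^2\to[0,1]$ with compact support not containing $0$, and a nondegenerate compact interval $J\subset(0,\infty)$.

\begin{assumption}\label{ass}
\begin{enumerate}
\item[(a)] $F\in C^\infty(\R^2)$, $F(0)=0$, $\nabla F(0)=0$, $\frac12I\preceq\nabla^2F\preceq9I$ and $\ip{\nabla F(x)}x\ge\frac32F(x)$.
\item[(b)] $(\mu_j)$ is either the single number $1$ or a sequence $(\mu^j)_{j\ge0}$ with $\mu>1$. The functions $\chi_j=\chi(\cdot/\mu_j)$ have disjoint supports.
\item[(c)] Each $U_j\in C^\infty(\R)$ is supported in $J$, with $|U_j|\le\frac1{10}$ and $|U_j'|\le1$.
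\item[(d)] $\mathcal Z\subset\R^2$ has at most $N$ points in each $\supp\chi_j$, where $N\ge1$. Each such point $z$ satisfies $\chi_j(z)\in\{0,1\}$ or $F(z)/\mu_j^2\notin J$.
\end{enumerate}
\end{assumption}

\begin{lemma}\label{lem:int}
There is $C_0$, depending only on $\chi$ and $J$, with the following property. Under Assumption \ref{ass}, some $C^\infty$ function $f\in\cF_1(\frac14,C_0N)$ with minimizer $0$ satisfies
\begin{equation}\label{match}
\nabla f(z)=\Big(1+\sum_j\chi_j(z)\,U_j\big(F(z)/\mu_j^2\big)\Big)\nabla F(z),\qquad z\in\mathcal Z .
\end{equation}
\end{lemma}

\begin{proof}
In this proof, constants depend on $\chi$ and $J$. So does the small number $\varepsilon>0$.

\emph{Step 1: relabelling the levels.} Fix a smooth $b\ge0$ supported in $J$ with integral $1$. For each $j$, consider the at most $N$ numbers $F(z)/\mu_j^2$ with $z\in\mathcal Z\cap\supp\chi_j$, which we call the sampled levels. Mollify the indicator of their $\frac\varepsilon{4N}$-neighborhood at scale $\frac\varepsilon{4N}$. This gives a smooth $\sigma_j:\R\to[0,1]$ that equals $1$ at the sampled levels, has support of measure at most $\varepsilon$, and satisfies $|\sigma_j'|\le CN/\varepsilon$. Define
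\[
\psi_j(t)=\int_0^t\big(\sigma_jU_j-m_j(1-\sigma_j)b\big),\qquad
m_j=\frac{\int\sigma_jU_j}{\int(1-\sigma_j)b}.
\]
Then $|m_j|\le\varepsilon$, the function $\psi_j$ is supported in $J$, and $\psi_j'=U_j$ at the sampled levels. Moreover, $|\psi_j|\le C\varepsilon$, $|\psi_j'|\le\frac18$ and $|\psi_j''|\le CN/\varepsilon$. Write the inverse of $t\mapsto t+\psi_j(t)$ as $\ell\mapsto\ell-\varphi_j(\ell)$. Then $\varphi_j$ is smooth and supported in $J$, and
\begin{equation}\label{phi}
|\varphi_j|\le C\varepsilon,\qquad|\varphi_j'|\le\tfrac17,\qquad|\varphi_j''|\le CN/\varepsilon .
\end{equation}

\emph{Step 2: defining $f$ through its sublevel sets.} Put
\[
H_\ell(x)=F(x)+\sum_j\mu_j^2\,\varphi_j(\ell/\mu_j^2)\,\chi_j(x).
\]
Near any point, at most one term of the sum is nonzero. By \eqref{phi}, the map $\ell\mapsto\ell-H_\ell(x)$ has derivative in $[\frac67,\frac87]$. Let $f(x)$ be its unique zero. Then $f$ is smooth, and $f(x)\le\ell$ if and only if $H_\ell(x)\le\ell$. With $\ell=f(x)$, we have
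\begin{equation}\label{grad}
\nabla f(x)=\tau\,\nabla H_\ell(x),\qquad \tau=\big(1-\partial_\ell H_\ell(x)\big)^{-1}\in[\tfrac78,\tfrac76].
\end{equation}

\emph{Step 3: membership in the class.} By \eqref{phi}, $\|\nabla^2H_\ell-\nabla^2F\|\le C\varepsilon$ for every fixed $\ell$. Hence $H_\ell$ is $\frac13$-strongly convex. Let $\ell=\max\{f(x),f(y)\}$ and $w=tx+(1-t)y$. Since $H_\ell(x)\le\ell$ and $H_\ell(y)\le\ell$, we get
\[
\ell-f(w)\ge\tfrac78\big(\ell-H_\ell(w)\big)\ge\tfrac7{48}\,t(1-t)\|x-y\|^2 .
\]
So $f$ is $\frac14$-strongly quasiconvex.

Since $H_\ell=F$ near $0$, both $|H_\ell-F|$ and $|\ip{\nabla H_\ell-\nabla F}x|$ are at most $C\varepsilon\|x\|^2$. Also $F(x)\ge\frac14\|x\|^2$. Thus $f\ge0=f(0)$, and
\[
\ip{\nabla f(x)}x\ge\tfrac78\big(\tfrac32F(x)-C\varepsilon\|x\|^2\big)\ge F(x)+C\varepsilon\|x\|^2\ge f(x).
\]
Differentiating $f(x)=H_{f(x)}(x)$ twice gives
\[
\tau^{-1}\nabla^2f=\nabla^2H_\ell+(\partial_\ell\nabla H_\ell)\nabla f^\top+\nabla f(\partial_\ell\nabla H_\ell)^\top+(\partial_\ell^2H_\ell)\,\nabla f\,\nabla f^\top .
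\]
On $\supp\chi_j$ we have $\|\nabla f\|\le C\mu_j$, $\|\partial_\ell\nabla H_\ell\|\le C/\mu_j$ and $|\partial_\ell^2H_\ell|\le CN/(\varepsilon\mu_j^2)$. Outside these supports, $f=F$. Therefore $\|\nabla^2f\|\le C_0N$.

\emph{Step 4: interpolation.} Let $z\in\mathcal Z\cap\supp\chi_j$. Note that $\nabla\chi_j(z)=0$ whenever $\chi_j(z)\in\{0,1\}$. If $\chi_j(z)=0$ or $F(z)/\mu_j^2\notin J$, then both sides of \eqref{match} equal $\nabla F(z)$. If $\chi_j(z)=1$, put $t=F(z)/\mu_j^2$. Then $f(z)/\mu_j^2=t+\psi_j(t)$, so in \eqref{grad} we have $\tau=1+\psi_j'(t)=1+U_j(t)$ and $\nabla H_\ell(z)=\nabla F(z)$. This proves \eqref{match}.
\end{proof}

We apply the lemma along the ellipse $e(t)=(2\cos t,\sin t)$.

\begin{lemma}\label{lem:ell}
There are absolute constants $\phi_0\in(0,1)$ and $C_1$ with the following property. For $|\phi|\le\phi_0$ and any $t_1,\dots,t_N\in\R$, some $C^\infty$ function $f\in\cF_1(\frac14,C_1N)$ with minimizer $0$ satisfies
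\[
\nabla f(e(t_k))=e(t_k)+\phi\,e'(t_k),\qquad k=1,\dots,N .
\]
\end{lemma}

\begin{proof}
Fix a smooth, nonzero, $2\pi$-periodic $b\ge0$ supported in $(\frac\pi6,\frac\pi3)$ modulo $2\pi$. We have $\ip e{e'}<0$ on its support. With integrals taken over one period, set
\[
m=\frac{\phi\int\|e'\|^2}{\int b\,\ip{e+\phi e'}{e'}}=O(\phi),\qquad W=(1-mb)(e+\phi e')-e .
\]
Then $\int\ip W{e'}=0$, so $A(t)=\int_0^t\ip W{e'}$ is periodic. Fix a smooth $\eta$ supported in $[\frac12,2]$ and equal to $1$ near $1$. In the coordinates $x=r\,e(t)$, define
\[
G(r\,e(t))=\eta(r)\big(A(t)+(r-1)\ip{W(t)}{e(t)}\big),\qquad F(x)=\tfrac12\|x\|^2+G(x).
\]
Differentiating in $r$ and $t$ at $r=1$ shows that $\nabla G(e(t))=W(t)$. Hence
\begin{equation}\label{ellF}
\nabla F(e(t))=(1-mb(t))\big(e(t)+\phi e'(t)\big).
\end{equation}
The function $G$ is supported in a fixed annulus and $\|G\|_{C^2}=O(\phi)$. So $F$ satisfies Assumption \ref{ass}(a) for small $\phi$.

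Let $I=[\frac\pi{12},\frac{5\pi}{12}]$, and let $J=[\frac78,\frac{13}8]$ be the range of $\frac12\|e\|^2$ on $[\frac\pi6,\frac\pi3]$. Fix a cutoff $\chi$ that equals $1$ on $e(I)$ and vanishes on $e([\frac\pi2,2\pi])$. For small $\phi$, the derivative of $F\circ e$ on $I$ is negative and bounded away from zero. Moreover, $F(e(t))$ lies in the interior of $J$ for $t\in\supp b$, and outside $J$ for $t\in[0,\frac\pi2]\setminus I$. We can therefore define a smooth $U$, supported in $J$, by
\[
1+U\big(F(e(t))\big)=(1-mb(t))^{-1},\qquad t\in I .
\]
It satisfies $\|U\|_{C^1}=O(\phi)$. Now apply Lemma \ref{lem:int} with one patch and $\mathcal Z=\{e(t_k)\}$, and use \eqref{ellF}.
\end{proof}

\section{Algorithms with constant coefficients}
We use the framework of Lessard et al.\ \cite{LRP}. A \emph{stationary algorithm with memory $d$} stores vectors $\xi_k^1,\dots,\xi_k^d\in\R^n$ and iterates
\begin{equation}\label{LTI}
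z_k=\sum_{j=1}^d\mathsf c_j\xi_k^j,\qquad
\xi_{k+1}^i=\sum_{j=1}^d\mathsf A_{ij}\xi_k^j-\mathsf b_i\nabla f(z_k).
\end{equation}
The real coefficients may depend arbitrarily on $\gamma$ and $L$. So that a minimizer at any location gives a fixed point, we require $\mathsf A\mathsf v=\mathsf v$ and $\mathsf c^\top\mathsf v=1$ for some $\mathsf v\in\R^d$. Algorithm \eqref{IAA} has memory $2$. The heavy ball method with Hessian correction \cite{HLMV} has memory at most $3$. Every explicit linear multistep discretization of \eqref{ode} is also of this form.

The \emph{worst-case factor} of the algorithm is
\[
\rho=\sup\ \limsup_{k\to\infty}\|z_k-x^*\|^{1/k},
\]
where the supremum is over all $C^\infty$ functions $f\in\cF_1(\gamma,L)$ on $\R^2$ and all initial states.

\begin{theorem}\label{thm:const}
There are absolute constants $C,c>0$ such that every stationary algorithm with memory $d$ satisfies
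\begin{enumerate}
\item[(i)] $\rho\ge1-C^{d^2}/Q$;
\item[(ii)] $\rho\ge1-CQ^{-1/2-c}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $\delta:=1-\rho>0$. We may also pass to the quotient by the largest $\mathsf A$-invariant subspace of $\ker\mathsf c^\top$. This does not change the sequences $(z_k)$ and does not increase $d$. Write
\[
\det(\zeta I-\mathsf A+\Lambda\,\mathsf b\mathsf c^\top)=P(\zeta)+\Lambda R(\zeta).
\]
The polynomials $P,R$ are real, $P$ is monic of degree $d$, $\deg R<d$ and $P(1)=0$.

Suppose that $P(\zeta)+\Lambda R(\zeta)=0$, and let $\mathsf w$ be a corresponding eigenvector of $\mathsf A-\Lambda\mathsf b\mathsf c^\top$. After the reduction above, $\mathsf c^\top\mathsf w\ne0$, so we normalize $\mathsf c^\top\mathsf w=1$. Let $v=(2,-\mathrm i)\in\mathbb C^2$. Then $\xi_k^j=\re(\zeta^k\mathsf w_jv)$ solves \eqref{LTI}, with $z_k=\re(\zeta^kv)$, provided that $\nabla f(z_k)=\re(\Lambda\zeta^kv)$ for all $k$. This has two consequences.
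\begin{enumerate}
\item[(S1)] For $\lambda\in[\gamma,L]$, every root of $P+\lambda R$ has modulus at most $1-\delta$.
\item[(S2)] Let $\Lambda=\lambda(1+\mathrm i\phi)$ with $|\phi|\le\phi_0$ and $4\gamma\le\lambda\le L/(C_1N)$. Then no $N$th root of unity is a root of $P+\Lambda R$.
\end{enumerate}
For (S1), take $f=\frac\lambda2\|x\|^2$. For (S2), a root $\zeta=\exp(\mathrm i\omega)$ with $\zeta^N=1$ would give $z_k=e(k\omega)$, a sequence with at most $N$ values. The required gradients are $\lambda(e+\phi e')(k\omega)$. Multiplying the function of Lemma \ref{lem:ell} by $\lambda$ provides them within $\cF_1(\gamma,L)$. The algorithm then cycles away from $x^*=0$, contrary to $\rho<1$.

\medskip
(i) Put $K=\delta Q$ and $T=K^{1/(16d^2)}$. We derive a contradiction when $T$ exceeds a large absolute constant. Expand $P(1+w)=\sum P_jw^j$ and $R(1+w)=\sum R_jw^j$. Here $P_0=0$ and $P_d=1$, and $R_0\ne0$ by (S1). For $r>0$, define
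\[
\widehat P(r)=\max_j|P_j|r^j,\qquad\widehat R(r)=\max_j|R_j|r^j,\qquad h(r)=\frac{\widehat P(r)}{r\widehat R(r)} .
\]
In the variable $w$, the roots of $P+\gamma R$ have modulus at least $\delta$. Therefore $|P_j+\gamma R_j|\delta^j\le2^d\gamma|R_0|$ for all $j$, which gives $h(\delta)\le2^{d+1}L/K$. In the same variable, $P+LR$ is monic with roots of modulus at most $2$. Therefore $|P_j+LR_j|\le3^d$. Since $\widehat P(1)\ge1$, this gives $h(1)\ge3^{-d-1}L$.

For large $T$, it follows that $h(\delta)<LK^{-3/4}$ and $h(1)>LK^{-1/2}$. So there is a subinterval of $[\delta,1]$ on which $h$ goes from $LK^{-3/4}$ to $LK^{-1/2}$ and stays between these values. It splits into at most $2d$ intervals on which the maximizing indices in $\widehat P$ and $\widehat R$ are constant. On one of them, $h$ grows by a factor of at least $K^{1/(8d)}$. Let $i$ and $j$ be the two indices there, and put $m=i-j$. On that interval $h(r)=|P_i/R_j|r^{m-1}$. Hence $2\le m\le d$, and the ratio of its endpoints is at least $T^2$.

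Let $r$ be the geometric midpoint of this interval, and let $\lambda_0=rh(r)$. Then
\begin{equation}\label{lam}
r\le1/T,\qquad\gamma K^{1/4}\le\lambda_0\le rLK^{-1/2}.
\end{equation}
The index $i$ is maximizing at both $r/T$ and $rT$, so $|P_l|r^l\le T^{-|l-i|}|P_i|r^i$ for all $l$. The same holds for $R$ and $j$. Thus, for $r/2\le|w|\le2r$,
\begin{equation}\label{mono}
\Lambda(w):=-\frac{P(1+w)}{R(1+w)}=\pm\lambda_0\,(w/r)^m\,\big(1+O(1/T)\big),
\end{equation}
with a fixed sign and an absolute implied constant.

On the arc $|w|=r$, $0\le\arg w\le\frac\pi2$, we have $|1+w|>1$, and $|\Lambda(w)|\in[\gamma,L]$ by \eqref{lam}. So (S1) forbids $\Lambda(w)$ to be a positive real number there. Taking $w=r$ shows that the sign in \eqref{mono} is negative. If $m\ge3$, the argument of $\Lambda(w)$ moves along the arc from $\pi$ to at least $\frac{5\pi}2-O(1/T)$. It then passes through $2\pi$, which is forbidden. Hence $m=2$.

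Finally, take $N=\lceil2\pi/r\rceil$ and $w=\exp(2\pi\mathrm i/N)-1=\mathrm ir(1+O(r))$. By \eqref{mono}, $\Lambda(w)=\lambda_0(1+O(1/T))$. By \eqref{lam}, $\lambda_0\ge\gamma K^{1/4}$ and $\lambda_0N\le8LK^{-1/2}$. For large $T$ this contradicts (S2).

\medskip
(ii) Let $u(\Lambda)$ be the logarithm of the spectral radius of $\mathsf A-\Lambda\mathsf b\mathsf c^\top$. It is subharmonic, $u(0)\ge0$, and $u\le-\delta$ on $[\gamma,L]$. Put $r_0=c_1L\delta$, where $c_1\le\frac14$ is a small absolute constant. If $r_0\le16\gamma$, then $\delta\le C/Q$ and we are done. Otherwise, let $\phi_1=\arctan(\phi_0/2)$ and
\[
\Sigma=\{8\gamma+r\exp(\mathrm it):\ 0\le r\le r_0,\ |t|\le\phi_1\}.
\]

We claim that $u<0$ on $\Sigma$. If not, continuity of the roots gives $\Lambda_0\in\Sigma$ and $|\zeta_0|=1$ with $P(\zeta_0)+\Lambda_0R(\zeta_0)=0$. Put $\lambda_0=\re\Lambda_0\in[8\gamma,2r_0]$. By (S1), on the disc $|\zeta-\zeta_0|<\delta$ the polynomials $P,R$ have no common zero, and $-P/(\lambda_0R)$ omits $[\frac12,2]$. By Lemma \ref{lem:cx}(a), there is an absolute $\varepsilon_0\in(0,1)$ such that
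\[
\big|-P(\zeta)/R(\zeta)-\Lambda_0\big|\le\phi_0\lambda_0/8\qquad\text{for }|\zeta-\zeta_0|\le\varepsilon_0\delta .
\]
For $N=\lceil\pi/(\varepsilon_0\delta)\rceil$, this smaller disc contains an $N$th root of unity. At that point $-P/R=\lambda(1+\mathrm i\phi)$, with $|\phi|\le\phi_0$ and $4\gamma\le\lambda\le4r_0$. For small $c_1$ we have $4r_0\le L/(C_1N)$. This contradicts (S2) and proves the claim.

By Lemma \ref{lem:cx}(c), $u\le C\sqrt\delta$ on the disc $|\Lambda-8\gamma|\le r_0$. Removing $\Sigma$ from this disc leaves a sector of opening $\pi/\nu$, where $\nu=\pi/(2\pi-2\phi_1)>\frac12$. A power map sends it to a half-disc. Consequently, at distance $r$ from the vertex, the harmonic measure of its circular arc is at most $2(r/r_0)^\nu$. Since $u\le0$ on its two sides,
\[
u(\Lambda)\le C\sqrt\delta\,(Q\delta)^{-\nu}\qquad\text{for }|\Lambda|\le2\gamma .
\]
In the slit disc $\{|\Lambda|<2\gamma\}\setminus[\gamma,2\gamma]$, the harmonic measure of the slit at $0$ is a positive absolute constant. The two-constants theorem gives
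\[
0\le u(0)\le C\sqrt\delta\,(Q\delta)^{-\nu}-c\,\delta .
\]
Thus $\delta\le CQ^{-2\nu/(2\nu+1)}$, and $2\nu/(2\nu+1)>\frac12$.
\end{proof}

\begin{remark}
\begin{enumerate}
\item[(i)] For each fixed $d$, the order $1/Q$ in part (i) is optimal by Theorem \ref{thm:up} below.
\item[(ii)] The obstruction lies in the algorithms, not in the function class. Every $f\in\cF_1(\gamma,L)$ satisfies
\[
\ip{\nabla f(x)}{x-x^*}\ge\tfrac12(f(x)-f(x^*))+\tfrac\gamma4\|x-x^*\|^2 .
\]
So it is $(\frac12,\gamma)$-strongly quasar-convex. The line-search method of \cite[Theorem 1]{HSS} therefore reaches relative accuracy $\varepsilon$ with $O(\sqrt Q\log(2Q)\log(2/\varepsilon))$ evaluations.
\end{enumerate}
\end{remark}

\section{Algorithms with variable coefficients}
We now let the coefficients depend on $k$, and we allow explicit and implicit Hessian-driven damping together. With $p_k=x_k-x_{k-1}$ and $q_k=\nabla f(x_k)-\nabla f(x_{k-1})$, consider
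\begin{equation}\label{gen}
z_k=x_k+\beta_kp_k-\vartheta_kq_k,\qquad
x_{k+1}=x_k+\alpha_kp_k-\theta_kq_k-s\nabla f(z_k).
\end{equation}
This contains \eqref{IAA}. With $\beta_k=\alpha_k$ and $\vartheta_k=\theta_k$, it is the Nesterov method with Hessian correction of \cite{HLMV}, which uses two gradients per iteration. We fix an arbitrary $B\ge1$ and assume
\begin{equation}\label{box}
0<sL\le B,\qquad sL|\beta_k|\le B,\qquad L|\theta_k|\le B,\qquad L|\vartheta_k|\le B .
\end{equation}
No regularity in $k$ is required.

\begin{theorem}\label{thm:div}
There is $c_B>0$, depending only on $B$, with the following property. Let the coefficients be prescribed sequences satisfying \eqref{box} and
\begin{equation}\label{small}
|1-\alpha_k|\le c_B\,sL\quad\text{for all }k\ge1,\qquad 1/Q\le c_B\,sL .
\end{equation}
Then there are a $C^\infty$ function $f\in\cF_1(\gamma,L)$ on $\R^2$ and points $x_0,x_1$ such that the iterates of \eqref{gen} tend to infinity at an exponential rate.
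\end{theorem}

\begin{proof}
We construct an expanding orbit of a nongradient field and make the algorithm follow it. Lemma \ref{lem:int} then replaces the field by a gradient. The objects of Steps 1 and 2 do not depend on any parameter of the theorem.

\emph{Step 1: an expanding orbit.} Let $M=\operatorname{diag}(1,9)$ and $F(x)=\frac12\ip{Mx}x$. The curve $X(t)=(\sin t,\cos3t)$ solves $\ddot X=-MX$. It avoids the origin. It meets the positive vertical half-axis only for $t\in2\pi\mathbb Z$, and does so transversally. Also,
\[
\tfrac d{dt}F(X(t))=\tfrac12(\sin2t-27\sin6t)<0\qquad\text{for small }t>0 .
\]
Hence there are a compact interval $I\subset(0,2\pi)$ close to $0$ and a compact interval $J$, both nondegenerate, such that the following hold for every curve $Y$ close to $X$ in $C^1([0,2\pi])$.
\begin{enumerate}
\item[(a)] $F\circ Y$ has negative derivative on $I$, and $J$ lies in the interior of $F(Y(I))$.
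\item[(b)] $Y$ avoids $0$. For $t\in I$, the half-line from $0$ through $Y(t)$ contains no point $Y(t')$ with $t'\in[0,2\pi]\setminus\{t\}$.
\end{enumerate}
Let $\Gamma_Y=\{Y(t):t\in I,\ F(Y(t))\in J\}$. Call a cutoff $\chi$ as in Section 3 \emph{adapted} to $Y$ if $\chi=1$ near $\Gamma_Y$, and $Y(t)\in\supp\chi$ only for $t$ in the interior of $I$. A cutoff adapted to $X$ is adapted to all nearby curves. Fix one. Given smooth functions $U^1,\dots,U^4$ supported in $J$ and $y\in\R^4$, put
\[
U_y=\sum_iy_iU^i,\qquad W_y(x)=\big(1+\chi(x)U_y(F(x))\big)Mx .
\]
Let $\Phi(\xi,y)\in\R^4$ be the position and velocity at time $2\pi$ of the solution of
\begin{equation}\label{hill}
\ddot Y=-W_y(Y),\qquad(Y(0),\dot Y(0))=\xi .
\end{equation}
With $\xi_0=(X(0),\dot X(0))$, we have $\Phi(\xi_0,0)=\xi_0$.

At $(\xi_0,0)$, the variational equation in the direction $y$ is $\ddot\eta+M\eta=-uMX$, where $u=\chi(X)U_y(F(X))$. By variation of constants, the components of $(\eta,\dot\eta)(2\pi)$ are
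\[
\int u\sin^2t,\qquad3\int u\sin3t\cos3t,\qquad-\int u\sin t\cos t,\qquad-9\int u\cos^23t .
\]
By (a), a suitable choice of $U_y$ makes $u$ any smooth function supported in the interval $\{t\in I:F(X(t))\in J\}$. The four weights are linearly independent on every interval. So we can choose $U^1,\dots,U^4$ such that $\partial_y\Phi(\xi_0,0)$ is invertible.

By the inverse function theorem, there are $\mu>1$ and an arbitrarily small $y^*$ such that $\Phi(\xi_0,y^*)=\mu\xi_0$ and $\partial_y\Phi(\xi_0,y^*)$ is invertible. From now on, $Y$ denotes the corresponding solution on $[0,2\pi]$. We take $y^*$ so small that (a) and (b) hold, $\chi$ is adapted to $Y$, and $U_y$ satisfies Assumption \ref{ass}(c) for $y$ near $y^*$.

\emph{Step 2: separating the patches.} By (b), the compact arc $\Gamma_Y$ is disjoint from $\mu^jY([0,2\pi])$ for every integer $j\ne0$. Since $Y$ avoids $0$, only finitely many of these dilates come near $\Gamma_Y$. We may therefore replace $\chi$ by another cutoff adapted to $Y$, with support so close to $\Gamma_Y$ that:
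\begin{itemize}
\item the sets $\mu^j\supp\chi$, $j\in\mathbb Z$, are pairwise disjoint;
\item for $j\ne0$, they are disjoint from $Y([0,2\pi])$.
\end{itemize}
This replacement does not change $W_y$ near $Y([0,2\pi])$. So it does not change $\Phi$ near $(\xi_0,y^*)$.

Choose a bounded neighborhood $\mathcal N$ of $Y([0,2\pi])$, bounded away from $0$, that misses $\mu^j\supp\chi$ for all $j\ne0$. Since $\chi$ is adapted, we can also ensure that every $x\in\mathcal N$ has $\chi(x)\in\{0,1\}$ or $F(x)\notin J$.

The implicit function theorem gives $r>0$ and a continuous map $\xi\mapsto y(\xi)$, with $y(\xi_0)=y^*$, such that
\begin{equation}\label{reset}
\Phi(\xi,y(\xi))=\mu\xi_0\qquad\text{for }\|\xi-\xi_0\|\le r .
\end{equation}
After decreasing $r$, all these solutions stay in a fixed compact subset of $\mathcal N$. The fields $W_{y(\xi)}$ have a common global Lipschitz constant $\ell$.

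\emph{Step 3: one block of iterations.} Let $\varepsilon>0$ be small, depending on $B$. Set
\[
c_B=\frac{\varepsilon^2}{16},\qquad N=\Big\lceil\frac{2\pi}{\varepsilon sL}\Big\rceil,\qquad\omega=\frac{2\pi}N,\qquad\lambda=\frac{\omega^2}s .
\]
Then $\frac12\varepsilon sL\le\omega\le\varepsilon sL\le\varepsilon B$ and $\lambda\le\varepsilon\omega L$.

Put $v_k=p_k/\omega$. Suppose that at some index the state $\xi=(x_k,v_k)$ satisfies $\|\xi-\xi_0\|\le r$. Run $N$ iterations of \eqref{gen} with $\nabla f$ replaced by $\lambda W$, where $W=W_{y(\xi)}$. They take the form
\[
v_{k+1}=v_k-\omega W(x_k)+\omega\epsilon_k,\qquad x_{k+1}=x_k+\omega v_{k+1}.
\]
By \eqref{box} and \eqref{small}, with constants $C_B$ depending only on $B$,
\begin{align*}
\|z_k-x_k\|&\le\big(|\beta_k|+|\vartheta_k|\lambda\ell\big)\omega\|v_k\|\le C_B\varepsilon\|v_k\|,\\
\|\epsilon_k\|&\le\omega^{-1}\big(|1-\alpha_k|+|\theta_k|\lambda\ell\big)\|v_k\|+\ell\|z_k-x_k\|\le C_B\varepsilon\|v_k\| .
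\end{align*}
This is a perturbed Euler scheme for \eqref{hill} on $[0,2\pi]$. By the discrete Gronwall inequality, its states stay within $C_B\varepsilon$ of the solution starting at $\xi$. So for small $\varepsilon$, all the points $x_{k-1},x_k,z_k$ at which the field is evaluated lie in $\mathcal N$. By \eqref{reset}, the final state divided by $\mu$ is again within $r$ of $\xi_0$.

\emph{Step 4: all blocks.} Start from $(x_1,v_1)=\xi_0$. By scaling, Step 3 can be repeated indefinitely. In block $j\ge0$ we use a field $\lambda\mu^jW_{y_j}(\mu^{-j}\,\cdot)$, and all evaluation points lie in $\mu^j\mathcal N$. On $\mu^j\mathcal N$, this field equals
\[
\lambda\Big(1+\sum_{i\ge0}\chi(x/\mu^i)\,U_{y_i}\big(F(x)/\mu^{2i}\big)\Big)\nabla F(x).
\]
The patch $\mu^j\supp\chi$ contains only evaluation points of block $j$, hence at most $3N$ of them. So the set $\mathcal Z$ of all evaluation points satisfies Assumption \ref{ass}(d).

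Let $f$ be $\lambda$ times the function given by Lemma \ref{lem:int}. The sequence just constructed is then the trajectory of \eqref{gen} for $f$. The modulus of $f$ and the Lipschitz constant of its gradient satisfy
\[
\lambda/4\ge\varepsilon^2sL^2/16\ge\gamma,\qquad 3C_0N\lambda=6\pi C_0\lambda/\omega\le6\pi C_0\varepsilon L\le L .
\]
Hence $f\in\cF_1(\gamma,L)$. Finally, $\|x_k\|\ge c\,\mu^{k/N}$.
\end{proof}

The first consequence concerns vanishing damping, for example $\alpha_k=k/(k+a)$ with any $a>0$.

\begin{corollary}\label{cor:van}
There is an absolute $c>0$ with the following property. Let $0<s\le1/L$ and $\gamma\le csL^2$. Let $\alpha_k>0$, $\alpha_k\to1$ and $0\le\beta_k\le\alpha_k$. Then, for some $C^\infty$ function $f\in\cF_1(\gamma,L)$ and some $x_0,x_1\in\R^2$, algorithm \eqref{IAA} with coefficients $\alpha_k,\beta_k$ diverges exponentially.
\end{corollary}

\begin{proof}
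Apply Theorem \ref{thm:div} with $L/2$ in place of $L$, starting at an index $k_0$ beyond which its hypotheses hold. We then extend the trajectory backwards. Given $x_k$ and $x_{k+1}$, we must find $p=x_k-x_{k-1}$ such that
\[
p=\alpha_k^{-1}\big(x_{k+1}-x_k+s\nabla f(x_k+\beta_kp)\big).
\]
The right side is a $\frac12$-contraction in $p$, so a solution exists.
\end{proof}

The second consequence extends Theorem \ref{thm:const}(i) to the two-gradient scheme.

\begin{corollary}\label{cor:two}
If the coefficients of \eqref{gen} are constant and satisfy \eqref{box}, then the worst-case factor of $(x_k)$ on $\cF_1(\gamma,L)$ is at least $1-C_B/Q$.
\end{corollary}

\begin{proof}
Suppose that the factor is at most $1-K/Q$. For $f=\frac\gamma2\|x\|^2$, the scheme is $x_{k+1}=x_k+\tilde\alpha p_k-s\gamma x_k$, where $|\tilde\alpha-\alpha|\le3B^2/Q$. Its characteristic roots satisfy $\zeta_1\zeta_2=\tilde\alpha$ and $(1-\zeta_1)(1-\zeta_2)=s\gamma$. Since $|1-\zeta_i|\ge K/Q$, we obtain $1/Q\le sL/K^2$ and $|1-\zeta_i|\le sL/K$. Hence
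\[
|1-\alpha|\le|1-\zeta_1|+|1-\zeta_2|+3B^2/Q\le\big(2/K+3B^2/K^2\big)sL .
\]
For large $K$, condition \eqref{small} holds, and Theorem \ref{thm:div} gives a contradiction.
\end{proof}

\begin{remark}
The divergence is caused by the discretization. Along $\ddot x+\frac at\dot x+\nabla f(x)=0$, the energy $f(x)+\frac12\|\dot x\|^2$ is nonincreasing, so all trajectories are bounded. Corollary \ref{cor:van} shows that no step size depending only on $L$ preserves this property.
\end{remark}

\section{Matching convergence rates}
We show that the threshold $1-\alpha\asymp sL$ and the order $1/Q$ are sharp. The same energy also handles a random extrapolation coefficient. Evaluating the gradient at a uniform point of a segment, so as to obtain a difference of values in expectation, is an idea taken from Cutkosky et al.\ \cite{CMO}; compare also \cite{WW}.

\begin{theorem}\label{thm:up}
Let $f\in\cF(\gamma,L)$ on $\R^n$ satisfy \eqref{quasar} with $\kappa\in(0,1]$. Let $\alpha\in[0,1)$ and $a=1-\alpha$. Run \eqref{IAA} with extrapolation coefficients $\beta_k$, under one of the following conditions:
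\begin{enumerate}
\item[(i)] the $\beta_k\in[0,1]$ are arbitrary, and $a\ge4sL$;
\item[(ii)] the $\beta_k$ are independent and uniform on $[0,\alpha]$, and $a\ge16(sL)^2$.
\end{enumerate}
Then, for all $k\ge1$,
\[
\frac\gamma4\,\mathbb E\|x_k-x^*\|^2\le\mathbb E f(x_k)-f(x^*)\le\frac{\mathcal E_1}{2s}(1-\varrho)^{k-1},
\qquad\varrho=\frac1{144}\min\Big\{\kappa a,\frac{s\gamma}a\Big\},
\]
where
\[
\mathcal E_k=2s\big(f(x_k)-f(x^*)\big)+\tfrac{35}{36}\|p_k\|^2+\tfrac1{36}\|a(x_k-x^*)+\alpha p_k\|^2 .
\]
\end{theorem}

\begin{proof}
Assume $x^*=0$ and $f(x^*)=0$. Write $g_k=\nabla f(z_k)$, so that $p_{k+1}=\alpha p_k-sg_k$. Put
\[
E_k=2sf(x_k)+\|p_k\|^2,\quad D_k=\|ax_k+\alpha p_k\|^2-\|p_k\|^2,\quad S_k=\|p_k\|^2+s^2\|g_k\|^2 .
\]
Then $\mathcal E_k=E_k+D_k/36$. Let $\mathbb E_k$ denote the expectation over $\beta_k$, which is absent in case (i). We first prove that
\begin{equation}\label{en}
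\mathbb E_kE_{k+1}\le E_k-\tfrac a6\,\mathbb E_kS_k .
\end{equation}

In case (i), the Lipschitz continuity of $\nabla f$ gives
\[
f(x_{k+1})\le f(x_k)+\ip{g_k}{p_{k+1}}+L\|p_k\|\|p_{k+1}\|+\tfrac L2\|p_{k+1}\|^2 .
\]
Moreover, $2s\ip{g_k}{p_{k+1}}\le\alpha\|p_k\|^2-(2-\alpha)\|p_{k+1}\|^2$. Therefore
\[
E_{k+1}-E_k\le-(a-sL)\|p_k\|^2-(a-2sL)\|p_{k+1}\|^2 .
\]
Since $S_k\le3(\|p_k\|^2+\|p_{k+1}\|^2)$, inequality \eqref{en} follows.

In case (ii), let $y_k=x_k+\alpha p_k$. Then $\mathbb E_k\ip{g_k}{\alpha p_k}=f(y_k)-f(x_k)$, and
\[
f(x_{k+1})\le f(y_k)-s\|g_k\|^2+sL\|p_k\|\|g_k\|+\tfrac12Ls^2\|g_k\|^2 .
\]
Expanding $\|p_{k+1}\|^2$ and using Young's inequality, we get
\[
\mathbb E_kE_{k+1}-E_k\le-\big(1-\alpha^2-2s^2L^2\big)\|p_k\|^2-\big(\tfrac12-sL\big)s^2\,\mathbb E_k\|g_k\|^2 .
\]
Here $1-\alpha^2\ge a$, $2s^2L^2\le a/8$ and $sL\le\frac14$, so \eqref{en} holds again.

In both cases, $ax_{k+1}+\alpha p_{k+1}=ax_k+p_{k+1}$ and $x_k=z_k-\beta_kp_k$. Hence
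\[
D_{k+1}-D_k=(1-\alpha^2)\|p_k\|^2-2as\ip{g_k}{x_k}\le3aS_k-2as\ip{g_k}{z_k}.
\]
Together with \eqref{en}, this yields
\begin{equation}\label{dec}
\mathbb E_k\mathcal E_{k+1}\le\mathcal E_k-\tfrac a{18}\,\mathbb E_k\big(S_k+s\ip{g_k}{z_k}\big).
\end{equation}
On the other hand, $2sf(x_k)\le2sf(z_k)+2S_k$ and $\|ax_k+\alpha p_k\|^2\le2a^2\|z_k\|^2+2\|p_k\|^2$. By \eqref{quasar} and Lemma \ref{lem:basic},
\[
\mathcal E_k\le4\Big(\frac1\kappa+\frac{a^2}{s\gamma}\Big)\big(S_k+s\ip{g_k}{z_k}\big).
\]
Substituting this into \eqref{dec} gives $\mathbb E_k\mathcal E_{k+1}\le(1-\varrho)\mathcal E_k$. The result follows by iteration and Lemma \ref{lem:basic}.
\end{proof}

\begin{remark}
\begin{enumerate}
\item[(i)] Take any $\alpha\in[0,\frac12]$, $s=1/(8L)$ and $\kappa=1/Q$. Then $\varrho\ge1/(1152Q)$ on all of $\cF(\gamma,L)$. This improves the order $Q^{-2}$ of \cite[Theorem 4.1]{GSH}. With Theorem \ref{thm:const}, the best factor of \eqref{IAA} is $1-\Theta(1/Q)$, on both $\cF(\gamma,L)$ and $\cF_1(\gamma,L)$.
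\item[(ii)] Take $\alpha=1-Q^{-2/3}$ and $s=Q^{-1/3}/(4L)$, with $Q$ large. With random $\beta_k$, we get $\varrho=Q^{-2/3}/576$ for every $f\in\cF_1(\gamma,L)$. Yet \eqref{small} holds for these parameters. So every fixed sequence $\beta_k\in[0,1]$ leads to divergence for some function of the same class.
\end{enumerate}
\end{remark}

\section{Conclusions}
On strongly quasiconvex functions, constant tunings of inertia and Hessian-driven damping improve on gradient descent by at most a constant factor. This remains true under the quasar-convexity condition that makes the continuous dynamics accelerate. Small or vanishing damping can make the discrete algorithms diverge. On the star-convex subclass, a line search or a random coefficient restores a polynomial gain.

Two questions remain open. First, we do not know whether the constant in Theorem \ref{thm:const}(i) can be made independent of the memory; part (ii) gives only a weaker exponent. Second, Theorem \ref{thm:div} assumes a fixed step and uniformly small damping. It does not cover every prescribed schedule, such as periodic restarts.

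\begin{thebibliography}{99}
\bibitem{ALP} Alecsa, C.D., L\'aszl\'o, S.C., Pin\c ta, T.: An extension of the second order dynamical system that models Nesterov's convex gradient method. Appl. Math. Optim. 84 (2021)
\bibitem{AABR} Alvarez, F., Attouch, H., Bolte, J., Redont, P.: A second-order gradient-like dissipative dynamical system with Hessian-driven damping. J. Math. Pures Appl. 81 (2002)
\bibitem{CBS} Chewi, S., Bubeck, S., Salim, A.: On the complexity of finding stationary points of smooth functions in one dimension. arXiv:2209.07513
\bibitem{CMO} Cutkosky, A., Mehta, H., Orabona, F.: Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. ICML (2023)
\bibitem{FHDA} Fotopoulos, K., Helcig, M., Deck, K., Alsbach, J.: Non-acceleration of the heavy-ball method in 1D. arXiv:2610.25104
\bibitem{GSH} Gao, Z., Sun, X., He, L.: Inertial dynamical systems and accelerated algorithms with implicit Hessian-driven damping for nonconvex optimization. arXiv:2602.04143
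\bibitem{GTD} Goujaud, B., Taylor, A., Dieuleveut, A.: Provable non-accelerations of the heavy-ball method. Math. Program. (2025)
\bibitem{GIGM} Guille-Escuret, C., Ibrahim, A., Goujaud, B., Mitliagkas, I.: Gradient descent is optimal under lower restricted secant inequality and upper error bound. NeurIPS (2022)
\bibitem{HLMV} Hadjisavvas, N., Lara, F., Marcavillaca, R.T., Vuong, P.T.: Heavy ball and Nesterov accelerations with Hessian-driven damping for nonconvex optimization. arXiv:2506.15632
\bibitem{HADR} Hermant, J., Aujol, J.-F., Dossal, C., Rondepierre, A.: Study of the behaviour of Nesterov accelerated gradient in a non convex setting: the strongly quasar convex case. Preprint (2024)
\bibitem{HSS} Hinder, O., Sidford, A., Sohoni, N.S.: Near-optimal methods for minimizing star-convex functions and beyond. arXiv:1906.11985
\bibitem{JKLSZ} Jordan, M.I., Kornowski, G., Lin, T., Shamir, O., Zampetakis, M.: Deterministic nonsmooth nonconvex optimization. arXiv:2302.08300
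\bibitem{LMV} Lara, F., Marcavillaca, R.T., Vuong, P.T.: Characterizations, dynamical systems and gradient methods for strongly quasiconvex functions. arXiv:2410.03534
\bibitem{LRP} Lessard, L., Recht, B., Packard, A.: Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim. 26 (2016)
\bibitem{Nes} Nesterov, Y.: Introductory Lectures on Convex Optimization. Kluwer (2004)
\bibitem{Pol64} Polyak, B.T.: Some methods of speeding up the convergence of iteration methods. USSR Comput. Math. Math. Phys. 4 (1964)
\bibitem{Pol66} Polyak, B.T.: Existence theorems and convergence of minimizing sequences in extremum problems with restrictions. Soviet Math. Dokl. 7 (1966)
\bibitem{Ran} Ransford, T.: Potential Theory in the Complex Plane. Cambridge University Press (1995)
\bibitem{SBC} Su, W., Boyd, S., Cand\`es, E.J.: A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. J. Mach. Learn. Res. 17 (2016)
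\bibitem{WW} Wang, J.-K., Wibisono, A.: Continuized acceleration for quasar convex functions in non-convex optimization. arXiv:2302.07851
\bibitem{YFL} Yue, P., Fang, C., Lin, Z.: On the lower bound of minimizing Polyak--{\L}ojasiewicz functions. COLT (2023)
\end{thebibliography}
\end{document}
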